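\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RL}{\mathcal R_L}
\newcommand{\RF}{\mathcal R_F}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1 [#2]}\\}
\begin{document}

\title{\LARGE\bf Parameter-free lockdown rules with fading memory\\ and the two-stage barrier in epidemic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliding-mode laws that alternate lockdown and freedom can hold an epidemic near a target without using the model parameters. We ask when a parameter-free law can reach the target from every positive initial state. The model is a chain of $n$ infected classes, of which the $m$-th is regulated. The lockdown is subcritical and the target lies below the endemic level. We allow every time-invariant two-level feedback with fading memory of the infected classes and their derivatives, and require all solutions, sliding ones included, to converge. For a constant susceptible fraction, one such rule serves all models if and only if $m\le2$ or a bound is given on the mean delay between the first class and the regulated one. The same holds for the nonlinear model with susceptible depletion, births and deaths, apart from the case $m=2<n$ without a delay bound, which we leave open. For $m\ge3$ and unbounded delay, no such rule even brings the regulated class within a fixed factor of the target on all models. Exact convergence is impossible already within the SEAIR family. The rules that succeed are explicit; the one that uses the delay bound also needs a signal proportional to the first class.
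\end{abstract}

\section{Introduction}

Feedback is most useful when the system to be controlled is poorly known. A new epidemic is such a system. The durations of its stages are uncertain, and the available actions may be no more than imposing or lifting a lockdown. Sliding-mode control \cite{Utkin} suits this situation, since it needs only two input levels and produces a motion that does not depend on the parameters.

Bisiacco and Pillonetto \cite{BP} characterized when a sliding mode can be established locally under such a constraint; see also \cite{BP2}. For the SEIR, SAIR and SEAIR models they obtained switching laws that contain no model parameter. For SEIR and SAIR they also proved global convergence, with the product of contact rate and susceptible fraction held constant in each regime. They conjectured that global convergence extends to all positive controllable planar systems. Their results suggest a broader question: \emph{for which epidemics can any lockdown rule be both parameter-free and globally convergent?}

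We answer this question for chains of infected classes and time-invariant rules with fading memory. The deciding quantity is the position of the regulated class in the chain. If that class is the second, the law of \cite{BP} converges globally. We prove this in any dimension when the susceptible fraction is constant, and for SEIR and SAIR when it is not. If the regulated class is the third or a later one, every rule fails on some model, however nonlinear the rule is and even if it observes all infected classes. One piece of prior knowledge, an upper bound on a mean delay, removes the obstruction.

Several earlier results are related. Threshold policies for planar epidemic models are analysed in \cite{XXT}. Bang-bang funnel controllers \cite{LT,Berger} enforce bounds under feasibility conditions that involve the plant. It is classical that a relay acting on an output of relative degree three is unstable \cite{Anosov}, and that no linear switching function globally stabilizes a triple integrator \cite{Fuller}. In a similar vein, d'Onofrio and Manfredi \cite{DM} found that a contact rate responding to prevalence through one lag keeps the SIR equilibrium locally stable, while two lags may destabilize it. These negative results concern feedback of a prescribed form, and nonlinear switching laws do handle every relative degree when suitable bounds are known \cite{Levant}. Our negative result concerns all rules with fading memory, and to our knowledge it has no earlier counterpart. It does not cover adaptive schemes with permanent memory, such as \cite{Martensson}. The convergence proofs draw on Razumikhin's method \cite{Hale}, on Volterra-type Lyapunov functions \cite{KM} and on the integral term of the Popov criterion \cite{Khalil}.

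Section \ref{Mot} explains the obstruction on the SEAIR model. Section \ref{Res} states the theorems and applies them to standard models. Conclusions follow, and all proofs are in the Appendix.

\section{A motivating example: a slow SEAIR epidemic}\label{Mot}

In the SEAIR model an individual passes through the exposed, asymptomatic and symptomatic classes $E$, $A$ and $I$. To hold $I$ at $I_0$, the law derived in \cite{BP} is
\begin{equation}\label{law3}
\mbox{Lockdown}\ \Leftrightarrow\ \ddot I+\Delta_1\dot I+\Delta_0(I-I_0)>0,\qquad \Delta_0,\Delta_1>0 .
\end{equation}
Keep this law fixed and multiply all rates of the epidemic by a small number. The reproduction numbers do not change, but the derivatives in \eqref{law3} become negligible. Outside a thin layer around $I_0$, the law reduces to the threshold policy ``lockdown when $I>I_0$''.

A simple computation suggests how that policy behaves. Start the relay system $e^{(m)}=-\operatorname{sign}e$ with $e^{(m-1)}=v>0$ and all lower derivatives zero. The error $e$ returns to zero at time $mv$, with $e^{(m-1)}=-(m-1)v$. The swing is preserved for $m=2$ and amplified for $m\ge3$.

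One might try to repair \eqref{law3} with a curved switching surface, moving averages, or measurements of $E$ and $A$. We show that none of these helps. A rule that has no wrong steady state for any parameter value must reduce to the same threshold policy on slow epidemics. It then inherits the oscillations of that policy.

\section{Results}\label{Res}

\subsection{Models and rules}

Let $X=(X_1,\dots,X_n)^T$ contain the numbers of people in $n$ successive infected classes, and let $S$ be the susceptible fraction of a population of size $N$. The \emph{nonlinear model} is
\begin{equation}\label{model}
\dot S=\mu(1-S)-\frac{\beta S\,HX}{N},\qquad
\dot X_1=\beta S\,HX-a_1X_1,\qquad
\dot X_i=b_iX_{i-1}-a_iX_i\quad(2\le i\le n).
\end{equation}
The row vector $H\ge0$, $H\ne0$, contains the infectivities. The rates are positive and satisfy $a_i\ge b_{i+1}+\mu$, where $b_{n+1}=0$. Births and deaths at rate $\mu$ make a positive steady state possible. Initial states satisfy $S>0$, $X_i>0$ and $S+\sum_iX_i/N\le1$, and these inequalities are preserved. The \emph{linear model} is obtained by dropping the first equation and setting $S\equiv1$, $\mu=0$. It is the setting of the global analysis in \cite{BP}.

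The regulated class is $I=X_m$ and its target is $I_0>0$. Define $X^{eq}$ by $X^{eq}_m=I_0$ and $b_iX^{eq}_{i-1}=a_iX_i^{eq}$, and put
$$
\gamma_0=\frac{a_1X_1^{eq}}{HX^{eq}},\qquad S_0=1-\frac{a_1X_1^{eq}}{\mu N},\qquad \tau=\sum_{i=2}^m\frac1{a_i},
$$
with $S_0=1$ in the linear model. The number $\tau$ is the mean delay with which $I$ follows $X_1$. The contact rate $\beta$ equals $\beta_L$ in lockdown and $\beta_F$ in freedom. The corresponding reproduction numbers are $\RL=\beta_L/\gamma_0$ and $\RF=\beta_F/\gamma_0$. A model is \emph{admissible} if
\begin{equation}\label{adm}
0<\RL<1<\RF S_0 .
\end{equation}
This says that a lockdown suppresses the epidemic, and that the target lies below the level reached without restrictions.

Let $Y(t)$ collect the quantities $X_i^{(j)}(t)$ for $0\le j<i\le n$. These are the infected classes and all their derivatives that do not jump at a switch. The \emph{history} at time $t$ is the function $Y_t(s)=Y(t-s)$, $s\ge0$, where $Y(t)=Y(0)$ for $t<0$. The space of continuous histories with positive $X$ carries the topology of uniform convergence on bounded intervals.

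A \emph{rule} is a pair $(\mathcal L,\mathcal F)$ of disjoint open sets of histories. A closed-loop \emph{solution} is a solution of the model with a measurable contact rate such that
$$
\beta(t)=\beta_L\ \mbox{ if }Y_t\in\mathcal L,\qquad \beta(t)=\beta_F\ \mbox{ if }Y_t\in\mathcal F,\qquad \beta(t)\in[\beta_L,\beta_F]\ \mbox{ otherwise}.
$$
The last clause is the usual convention for sliding motions \cite{Filippov}. Solutions exist for all $t\ge0$, as limits of sample-and-hold implementations. Openness expresses fading memory \cite{BC}: each firm decision rests on a finite stretch of data, known to finite precision. A continuous functional $\sigma$ of the history defines the rule $\mathcal L=\{\sigma>0\}$, $\mathcal F=\{\sigma<0\}$.

A rule is \emph{globally convergent} on a model if every solution tends to $(S_0,X^{eq})$. It has \emph{accuracy} $K_0\ge1$ on a model if every solution satisfies
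$$
I_0/K_0\le\liminf_{t\to\infty}I(t)\le\limsup_{t\to\infty}I(t)\le K_0I_0 .
$$

\subsection{Existence theorem for parameter-free rules}

Our main result is the following. The rule may depend on all the data fixed in its first sentence, but not on the rates, on $H$ or on $N$.

\begin{theorem}\label{Main}
Fix $1\le m\le n$, $I_0>0$, $0<\RL<1<\RF$ and $T\in(0,\infty]$. Let $\mathcal M$ be either the family of all admissible linear models, or the family of all admissible nonlinear models, with these data and with $\tau\le T$. For the nonlinear family with $T=\infty$, exclude the case $m=2<n$. Then each of the properties
\begin{itemize}
\item some rule is globally convergent on every model in $\mathcal M$;
\item some rule has one and the same finite accuracy on every model in $\mathcal M$
\end{itemize}
holds
\begin{center}{\bf if and only if}\end{center}
$$m\le2\quad\mbox{or}\quad T<\infty.$$
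\end{theorem}

The next two theorems give the rules that prove sufficiency. For $T<\infty$, measure the recent relative rise of the first class by
$$
G(t)=\sup_{s\ge0}\frac{1-X_1(t-s)/X_1(t)}{1+s/T}\ \ge0,
$$
and set
\begin{equation}\label{ruleG}
\sigma=\frac{I}{I_0}-1+2G .
\end{equation}
This functional is continuous, because the terms with $s\ge s_0$ are at most $T/s_0$. It needs $X_1$ only up to a constant factor, which may be unknown.

\begin{theorem}\label{Delay}
The rule \eqref{ruleG} is globally convergent on every admissible linear or nonlinear model with $\tau\le T$. If $T$ is replaced by $\sqrt{1+t}$, the resulting time-varying law is globally convergent on every admissible model. Both statements remain true if $\beta(t)$ is any bounded nonnegative measurable function with $\beta\le\beta_L$ when $\sigma>0$ and $\beta\ge\beta_F$ when $\sigma<0$.
\end{theorem}

The second sentence shows that time invariance cannot be dropped from the negative part of Theorem \ref{Main}. The third covers contact rates that vary in two unknown intervals, as in \cite{BP}.

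For $m=2$ we use the law of \cite{BP},
\begin{equation}\label{ruleBP}
\sigma=I-I_0+\dot I/\lambda,\qquad 0<\lambda\le\infty,
\end{equation}
where $\lambda=\infty$ gives the threshold policy.

\begin{theorem}\label{Two}
Let $m=2$ and $0<\lambda\le\infty$. The rule \eqref{ruleBP} is globally convergent on every admissible linear model with any $n\ge2$, and on every admissible nonlinear model with $n=2$. If $\lambda<\infty$, each of these solutions satisfies $\sigma=0$ from some finite time on.
\end{theorem}

\subsection{Applications to epidemic control}

\subsubsection{SEIR and SAIR}
These are the cases $m=n=2$ with $H=[0\ \,1]$ and $H=[1\ \,1]$. Theorem \ref{Two} extends the global results of \cite{BP} in two directions. The susceptible fraction may follow its nonlinear equation, even though freedom may then be subcritical during long transients. Alternatively, with $S$ constant, any number of further infectious classes may follow $I$.

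\subsubsection{Intensive care}
Suppose that infectious people pass to hospital and then to intensive care, whose occupancy is regulated. Then $m=3$, and Theorem \ref{Main} says that no rule can guarantee any finite accuracy without a bound on the delay. The models used in the proof have this form: only the first class transmits, and it is much faster than the others.

\subsubsection{SEAIR}
Here $m=n=3$, $H=[0\ \,1\ \,1]$ and, in the notation of \cite{BP},
$$
a_1=\epsilon+\mu,\quad b_2=\epsilon,\quad a_2=\epsilon_1+\epsilon_2+\mu,\quad b_3=\epsilon_1,\quad a_3=\delta+\mu .
$$
The first class does not transmit, so this smaller family needs its own argument.

\begin{theorem}\label{SEAIR}
Fix $I_0>0$ and $0<\RL<1<\RF$. No rule is globally convergent on all admissible linear SEAIR models with these data. The same holds for the nonlinear SEAIR models.
\end{theorem}

In particular, every choice of $\Delta_0,\Delta_1$ in \eqref{law3} fails to be globally convergent on some SEAIR model. By contrast, \eqref{ruleG} with $X_1=E$ succeeds whenever $T\ge1/a_2+1/a_3$.

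\section{Conclusions}

For time-invariant rules with fading memory, parameter independence and global convergence become incompatible at the third stage of infection. What such a rule lacks is a time scale: an upper bound on the mean delay restores global convergence in every dimension.

Our results assume exact measurements and ideal switching, and the negative ones are worst-case statements over unbounded parameter ranges. Two questions remain open. One is the case excluded from Theorem \ref{Main}. The other is whether, for $m\ge3$, a delay bound suffices when only $I$ and its derivatives are observed.

\section{Appendix}

\subsection{Normalization and a preliminary lemma}

Put $x_i=X_i/X_i^{eq}$, $y=x_m$ and $r=\beta S/\gamma_0$. Let $h_i=H_iX_i^{eq}/HX^{eq}$, so that $p=\sum_ih_ix_i$ is a convex combination of the $x_i$. Then
\begin{equation}\label{norm}
\dot x_1=a_1(rp-x_1),\qquad \dot x_i=a_i(x_{i-1}-x_i)\quad(i\ge2).
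\end{equation}
Along the chain, $\limsup x_i$ does not increase and $\liminf x_i$ does not decrease. Moreover,
\begin{equation}\label{conv}
y(t)=\int_0^t\kappa(s)x_1(t-s)\,ds+e(t),\qquad 0\le e(t)\le\max_{2\le i\le m}x_i(0)\int_t^\infty\kappa(s)\,ds .
\end{equation}
Here $\kappa$ is the density of a sum of independent exponential times with rates $a_2,\dots,a_m$, and its mean is $\tau$. For $m=1$ it is a unit mass at zero and $e=0$.

For the nonlinear model we also put
$$
w=S/S_0,\qquad q=\mu(1-S_0)/S_0,\qquad k=q/a_1,\qquad z=w+k(x_1-1).
$$
Then $0<w\le1+q/\mu$ and $\dot w=\mu(1-w)+q(1-rp)$, so that
\begin{equation}\label{zeq}
\dot z=\mu(1-w)+q(1-x_1)=\mu(1-z)+k(a_1-\mu)(1-x_1).
\end{equation}

Statements about derivatives hold almost everywhere, and $c,C$ denote positive constants. Call $t$ an \emph{upper record} if $x_1(t)\ge x_i(s)$ for all $i$ and all $s\in[0,t]$. A \emph{lower record} is defined by the reverse inequality.

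\begin{lemma}\label{Box}
Let $x$ solve \eqref{norm} on an interval starting at $0$, with $x(0)>0$ and $0\le r\le\bar r$. Let $K,\bar r\ge1$.
\begin{itemize}
\item[(a)] If $r\le1$ at the upper records with $y>K$, then $x_i\le C$ for all $i$.
\item[(b)] If $x_i\le C$ for all $i$, and $r\ge1$ at the lower records $t\ge t_0$ with $y<1/K$, then $x_i\ge c$ for all $i$.
\end{itemize}
The bounds obtained depend only on the $a_i$, $\bar r$, $K$, $x(0)$ and, in (b), on $C$ and $t_0$.
\end{lemma}

\noindent{\bf Proof.} (a) Let $M(t)=\max_{i,\,s\le t}x_i(s)$. By \eqref{norm}, $\dot M>0$ is possible only at an upper record with $r>1$, hence with $y\le K$. We have $|\dot x_1|\le a_1\bar rM$. With $t_*=1/(2a_1\bar r)$ this gives $M(t_*)\le2M(0)$. At an upper record $t\ge t_*$ it gives $x_1\ge M(t)/2$ on $[t-t_*,t]$, so $y(t)\ge cM(t)$ by \eqref{conv}. Therefore $M\le\max\{2M(0),K/c\}$.

(b) After $t_0$, the running minimum can decrease only at a lower record with $y\ge1/K$. Choose $s_0>0$ with $C\int_{s_0}^\infty\kappa\le1/(2K)$. At such a record $t\ge s_0$, apply \eqref{conv} from time $t-s_0$ and use $\dot x_1\ge-a_1x_1$. This gives
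$$1/K\le y(t)\le e^{a_1s_0}x_1(t)+1/(2K),$$
which bounds $x_1(t)$ from below. On $[0,\max\{t_0,s_0\}]$, use $\dot x_i\ge-a_ix_i$. \hfill$\Box$

\subsection{Proof of Theorem \ref{Delay}}

We treat all the statements together. Of $T$ we use only that $T\ge\tau$ for large $t$ and that $T/t\to0$.

\step{1}{Upper limit}
The lockdown is in force whenever $y>1$. By Lemma \ref{Box}(a), $x$ is bounded and hence Lipschitz. Suppose that $\overline x=\limsup x_1>1$. We claim that, for small $\eta>0$,
\begin{equation}\label{top}
\sigma(t)>0\quad\mbox{whenever $t$ is large and }x_1(t)\ge\overline x-\eta .
\end{equation}
By the definition of $G$, we have $x_1(t-s)\ge x_1(t)[1-G(t)(1+s/T)]$. Inserting this in \eqref{conv} gives $y\ge x_1(1-2G)-o(1)$ as $t\to\infty$. If $\sigma\le0$, then $1-2G\ge y$, and so $y(x_1-1)\le o(1)$. Since $x_1$ is Lipschitz, $x_1(t)\ge1$ implies $y(t)\ge c$ for large $t$. This proves \eqref{top}.

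At the times in \eqref{top},
$$\dot x_1\le a_1[\RL(\overline x+\eta)-(\overline x-\eta)],$$
which is a negative constant for small $\eta$. Hence $x_1\le\overline x-\eta$ eventually, a contradiction. Thus $\limsup x_1\le1$.

\step{2}{Recovery of the susceptibles}
In the nonlinear model, \eqref{zeq} and $a_1\ge\mu$ now give $\liminf z\ge1$, and therefore $\liminf w\ge1$. By \eqref{adm}, in both models there are $r_F>1$ and $t_0$ such that $r\ge r_F$ whenever $t\ge t_0$ and $\sigma<0$.

\step{3}{Lower limit}
At a lower record $G=0$, so $y<1$ implies $\sigma<0$. Lemma \ref{Box}(b) gives $\underline x=\liminf x_1>0$. Suppose that $\underline x<1$. We claim that, for small $\eta>0$,
\begin{equation}\label{bottom}
\sigma(t)<0\quad\mbox{whenever $t$ is large and }x_1(t)\le\underline x+\eta .
\end{equation}
At such a time, $x_1\le(1+\underline x)/2$ on a preceding interval of fixed length. Step 1 and \eqref{conv} then give $y(t)\le1-c$, with $c$ independent of $\eta$. Choose $t_1$ such that $x_1\ge\underline x-\eta$ after $t_1$. The terms of $G(t)$ with $s\le t-t_1$ are at most $2\eta/\underline x$. The others are at most $T/(t-t_1)$, which tends to zero. This proves \eqref{bottom}.

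At those times $\dot x_1\ge a_1[r_F(\underline x-\eta)-(\underline x+\eta)]>0$, which is contradictory as in Step 1. Hence $x_1\to1$. Then every $x_i\to1$ by \eqref{norm}, and $w\to1$ by \eqref{zeq}. \hfill$\Box$

\subsection{Proof of Theorem \ref{Two}}

Up to a positive factor, $\sigma=y-1+(a_2/\lambda)(x_1-y)$. Thus
\begin{equation}\label{ant}
\sigma>0\ \mbox{ if }x_1\ge y>1,\qquad \sigma<0\ \mbox{ if }x_1\le y<1 .
\end{equation}

\step{1}{The linear model in any dimension}
By \eqref{ant} and Lemma \ref{Box}, $c\le x_i\le C$. Let $\overline y=\limsup y$ and $\underline y=\liminf y$, and define
$$U(y)=(1-\RL)\max\{y-1,0\}+(\RF-1)\max\{1-y,0\}.$$

Suppose that $\overline y>1$, and choose $t_j\to\infty$ with $y(t_j)\to\overline y$. Along a subsequence, $x(t_j+\cdot)$ converges locally uniformly and $r(t_j+\cdot)$ converges weak-$*$. The limit, again denoted by $x$, is a closed-loop solution on the whole real line. It satisfies $y(0)=\overline y$ and $\underline y\le x_i\le\overline y$ for $i\ge2$.

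Since $\dot y(0)=0$, we have $x_1(0)=\overline y$. The lockdown is in force near $t=0$, so $\dot x_1<0$ there. Let $(t_0,0)$ be the largest interval ending at $0$ on which $x_1>\overline y$. It is bounded, because $y(0)$ is an average of the past of $x_1$. Hence $x_1(t_0)=\overline y$.

On this interval $p\le x_1$ and $\dot y>0$. By \eqref{ant} and $r\le\RF$, we have $r-1\le-U'(y)$, and so $\dot x_1/x_1\le-a_1U'(y)$. Multiply by $\dot y=a_2(x_1-y)$ and integrate by parts:
\begin{equation}\label{stroke}
a_1[U(y(t_0))-U(\overline y)]\ \ge\ a_2\int_{t_0}^0\Big(\dot x_1-y\frac{\dot x_1}{x_1}\Big)dt
=a_2\int_{t_0}^0\dot y\,\log\frac{x_1}{\overline y}\,dt>0 .
\end{equation}
The function $U$ increases on $[1,\infty)$, so this forces $y(t_0)<1$. We have shown that
$$\overline y>1\ \Rightarrow\ \underline y<1\ \mbox{ and }\ U(\underline y)>U(\overline y).$$

If $\underline y<1$, the same construction gives an interval on which $x_1<\underline y$. There $\dot x_1/x_1\ge-a_1U'(y)$ and $\dot y<0$, so \eqref{stroke} holds with $\underline y$ in place of $\overline y$. Therefore
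$$\underline y<1\ \Rightarrow\ \overline y>1\ \mbox{ and }\ U(\overline y)>U(\underline y).$$
Together, the two implications exclude both $\overline y>1$ and $\underline y<1$. Hence $y\to1$. Barbalat's lemma gives $\dot y\to0$, and so every $x_i\to1$.

\step{2}{The nonlinear model with $\lambda<a_2$}
Write $\sigma=x_1-1+(a_2/\lambda-1)(x_1-y)$. Since $\liminf x_1\le\liminf y$ and $\limsup y\le\limsup x_1$, properties \eqref{top} and \eqref{bottom} hold. The behaviour required at records follows from \eqref{ant}. The proof of Theorem \ref{Delay} uses nothing else about the rule, so it applies here.

\step{3}{A Lyapunov function for $\lambda\ge a_2$}
Let $n=2$ and write $x=x_1$. Put $u=\beta S_0/\gamma_0$, so that $r=uw$. By \eqref{adm}, $u$ ranges over an interval $[u_L,u_F]$ with $u_L<1<u_F$. The solution is bounded, and $w\ge c$ because $\dot S\ge\mu-CS$. From \eqref{zeq} and $k(1-x)\ge-z$ we get $\dot z\ge\mu-a_1z$. After discarding an initial time interval, we may thus assume that $z\ge c$.

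For $\xi$ between $1$ and $x$, the number $w_\xi=z-k(\xi-1)$ lies between $z$ and $w$. Let $\rho(y)=u_L$ for $y>1$ and $\rho(y)=u_F$ for $y\le1$. Define the nonnegative functions
$$
\Lambda(x,z)=\frac1{a_1}\int_1^x\frac{1-1/\xi}{w_\xi}\,d\xi+\frac{z-1-\log z}{q},\qquad
\Pi(y)=\frac1{a_2}\int_1^y\Big[1-\rho(\xi)\Big(h_1+\frac{h_2}\xi\Big)\Big]d\xi .
$$
The identity $k\int_1^xw_\xi^{-2}d\xi=1/w-1/z$ gives
$$
\frac{\partial\Lambda}{\partial z}=\frac{1-1/w}{q}+J,\qquad J=\frac1{a_1}\int_1^x\frac{d\xi}{\xi w_\xi^2}.
$$
Using $\partial\Lambda/\partial x=(1-1/x)/(a_1w)$ and \eqref{zeq}, we obtain
$$
\dot\Lambda=\Big(1-\frac1x\Big)(up-x)-D,\qquad D=\frac\mu q\,\frac{(w-1)^2}{w}+J\,[\mu(w-1)+q(x-1)].
$$
Adding $\dot\Pi=[1-\rho(h_1+h_2/y)](x-y)$, and recalling that $p=h_1x+h_2y$, yields
\begin{equation}\label{Ldot}
\dot\Lambda+\dot\Pi=-D+(\rho-1)(y-1)-h_2\rho\frac{(x-y)^2}{xy}+(u-\rho)\,p\Big(1-\frac1x\Big).
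\end{equation}
The second and third terms are nonpositive. We check that the last one is too. Since $\lambda\ge a_2$, $\sigma$ is a convex combination of $x-1$ and $y-1$. If $y>1$, then either $x>1$ and $u=\rho$, or $x\le1$ and $u\ge\rho$. The case $y<1$ is symmetric. At almost every time with $y=1$ we have $\dot y=0$, hence $x=1$. Thus $\dot\Lambda+\dot\Pi\le-D$.

\step{4}{The sign of $D$}
We show that $D>0$ unless $w=x=1$. Put $v=q(x-1)/\mu$, $\nu=\mu/a_1\le1$ and $d=|w-1|$. Then $z=w+\nu v$, the sign of $J$ is that of $v$, and
$$
\frac q\mu D=\frac{d^2}{w}+qJ\,(w-1+v),\qquad |qJ|\le\frac{\nu|v|}{wz\min\{1,x\}} .
$$
The claim is clear unless $v$ lies strictly between $0$ and $1-w$. In that case it suffices to prove
\begin{equation}\label{need}
\nu|v|(d-|v|)<d^2z\min\{1,x\}.
\end{equation}
\begin{itemize}
\item If $0<v<d=1-w$, then \eqref{need} is equivalent to $\nu v(dw-v)<d^2w$. This holds because $\nu v<d$.
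\item If $0<-v<d=w-1$, then $z>1$. Also $d\le q/\mu$, so $x\ge1-|v|/d$. The left side of \eqref{need} is at most $\nu|v|\,d\,x<d^2zx$.
\end{itemize}

\step{5}{Convergence and sliding}
It follows that $\Lambda$ is bounded and $D$ is integrable in time. Since $\Lambda\to\infty$ as $x\to0$, the variables $x,w,z$ stay in a compact subset of $(0,\infty)$. Barbalat's lemma gives $D\to0$. Hence $w\to1$ and $x\to1$, and then $y\to1$.

Finally, let $\lambda<\infty$. In every case treated above, convergence gives
$$\dot\sigma=\frac{a_1a_2}{\lambda}\Big(\frac{\beta S_0}{\gamma_0}-1\Big)+o(1).$$
By \eqref{adm}, for large $t$ the quantity $|\sigma|$ decreases at a rate at least $c$ whenever it is nonzero. So $\sigma$ reaches zero and stays there. \hfill$\Box$

\subsection{Proof of Theorem \ref{Main}}

Global convergence implies accuracy $1$. Sufficiency follows from Theorem \ref{Delay} if $T<\infty$, and also if $m=1$, since then $\tau=0$. For $m=2$ it follows from Theorem \ref{Two}. It remains to exclude finite accuracy when $m\ge3$ and $T=\infty$.

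Let $K\ge1$ and $0\le\eta<1-1/\RF$. A solution of \eqref{norm} is called a \emph{$(K,\eta)$-solution} if $(1-\eta)\RL\le r\le\RF$ and
$$
r\le\RL\ \mbox{ when }y>K,\qquad r\ge(1-\eta)\RF\ \mbox{ when }y<1/K .
$$
Such a solution obeys the threshold policy outside a band, and is controlled arbitrarily inside it. The next lemma reduces every rule to this situation.

\begin{lemma}\label{Red}
Let $\mathcal M$ be one of the two families in Theorem \ref{Main} with $T=\infty$, or its SEAIR subfamily. Suppose that a rule has accuracy $K_0$ on all of $\mathcal M$. Take the rates and infectivities of any model in $\mathcal M$, any $K>K_0$, any $\eta\in(0,1-1/\RF)$ and any $x(0)>0$. Then some $(K,\eta)$-solution starting at $x(0)$ satisfies
$$1/K_0\le\liminf y\le\limsup y\le K_0 .$$
\end{lemma}

\noindent{\bf Proof.}

\step{1}{Constant histories}
For a positive vector $\xi$, let $\hat\xi$ be the constant history with $X=\xi$ and all derivatives zero. Put
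$$Q_+=\{\xi>0:\xi_m>K_0I_0\},\qquad Q_-=\{\xi>0:\xi_m<I_0/K_0\}.$$
Given $\xi$, we can choose rates with $b_i\xi_{i-1}=a_i\xi_i$ by proceeding from the last class to the first. This can be done within the SEAIR family too. Set $\beta_L=\RL\gamma_0$ and $\beta_F=\RF\gamma_0$. Then $\xi$ is a steady state for $\beta=\gamma_0/S$, where $S=1$ in the linear model and $S=1-a_1\xi_1/(\mu N)$ in the nonlinear one. For large $N$, the model is admissible and this $\beta$ lies in $(\beta_L,\beta_F)$.

If $\hat\xi\notin\mathcal L\cup\mathcal F$, the steady state is a closed-loop solution. For $\xi\in Q_\pm$ this would violate the accuracy. Since $Q_+$ and $Q_-$ are connected and $\mathcal L,\mathcal F$ are open, the rule takes a single decision on all constant histories from $Q_+$, and a single decision on all those from $Q_-$.

\step{2}{Slow models}
Multiply $\mu,a_i,b_i,\beta_L,\beta_F$ by $\vartheta\in(0,1]$. This only rescales time, and the new model belongs to $\mathcal M$. In it, $\dot X$ and all derivative entries of $Y$ are bounded by $C\vartheta|X|$, with $C$ independent of $N$.

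Let $Q$ be a compact subset of $Q_+$ or of $Q_-$. By compactness there is $\ell$ such that all histories sufficiently close on $[0,\ell]$ to some $\hat\xi$, $\xi\in Q$, receive the same decision, with one tolerance for all $\xi$. Hence, for small $\vartheta$, the rule takes that decision whenever $X(t)\in Q$.

In the nonlinear model we start from $S(0)=1-\sum_iX_i(0)/N$. Then
\begin{equation}\label{Sbound}
1-S(t)\le\frac1N\max\Big\{\sum_iX_i(0),\ \frac{\beta_F}{\mu}\sup_{s\le t}HX(s)\Big\},
\end{equation}
and the ratio $\beta_F/\mu$ does not depend on $\vartheta$.

\step{3}{The decisions are freedom on $Q_-$ and lockdown on $Q_+$}
Take a model with $H_n>0$. As long as $S\ge1/2$, the transition matrices of \eqref{norm} over unit time lie between two fixed matrices with positive entries. Solutions starting with equal components therefore satisfy $x_i/x_j\le C$ for all $i,j$.

Suppose that the decision on $Q_-$ is lockdown. Start with all $x_i$ equal to a number $\theta<1/(2K_0)$. Choose $N$ so large that \eqref{Sbound} gives $S\ge1/2$ while $\max_ix_i\le2\theta$. The states with ratios at most $C$ and $\max_ix_i\in[\theta,2\theta]$ correspond to a compact subset of $Q_-$. For small $\vartheta$ we have $r<1$ on this set, so $\max_ix_i$ cannot increase there. Hence $y\le\theta$ forever, which violates the accuracy.

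Suppose that the decision on $Q_+$ is freedom. In the linear model, the same argument applied to $\min_ix_i$ keeps $y\ge\theta$ for an initial level $\theta>2K_0$. In the nonlinear model, take $\xi\in Q_+$ in Step 1 and choose $N$ so that $S=1/\RF$. The model is admissible, because $\xi_m>I_0$ gives $S_0>S$. The steady state $\xi$ has $\beta=\beta_F$, so it is a closed-loop solution. In both cases the accuracy is violated.

\step{4}{Reduction to the band}
By Lemma \ref{Box}, all $(K,\eta)$-solutions starting at $x(0)$ stay in a box $[c,C]^n$. Let $B=[c/2,2C]^n$. Choose $N$ so large that the model is admissible and $S\ge1-\eta$ while $x$ remains in $B$. Apply Step 2 to the compact sets $B\cap\{y\ge K\}$ and $B\cap\{y\le1/K\}$. For small $\vartheta$, a closed-loop solution is a $(K,\eta)$-solution in the time variable $\vartheta t$ for as long as it remains in $B$. It therefore never leaves $B$, and it has accuracy $K_0$ by assumption. \hfill$\Box$

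\medskip
We now complete the proof of the theorem. Suppose that $m\ge3$ and that some rule has accuracy $K_0$ on $\mathcal M$. Fix $K>K_0$ and $\eta$ as in Lemma \ref{Red}. Take $H=[1\ 0\ \cdots\ 0]$, $a_1=a\ge1$, $a_i=1$ for $i\ge2$, $b_i=1/2$ and, in the nonlinear model, $\mu=1/2$. Then
$$\dot x_1/x_1=a(r-1),\qquad \kappa(s)=s^{m-2}e^{-s}/(m-2)! .$$
Along a $(K,\eta)$-solution, $\dot x_1/x_1$ always lies in $[-a,\RF a]$. For some $\alpha>0$, it is at least $\alpha a$ when $y<1/K$ and at most $-\alpha a$ when $y>K$. Below, $\alpha,c,C$ do not depend on $a$ or on the solution.

Let $P=\{x>0:\ x_i\le1/(2K)\mbox{ for }i\le m\}$. We show that, for large $a$, every $(K,\eta)$-solution starting in $P$ returns to $P$ after a time at least $2$.

\medskip\noindent\emph{The rise.} The variable $x_1$ grows at rate at least $\alpha a$ until the first time $t_1$ with $y=1/K$, and this time is finite. By \eqref{conv},
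$$\frac1K\le\frac{x_1(t_1)}{(1+\alpha a)^{m-1}}+\frac1{2K},$$
so $x_1(t_1)\ge ca^{m-1}$. We also have $x_1(t_1)\le Ce^{\RF a}$. This is immediate if $t_1\le1$, and otherwise it follows from $1\ge y(t_1)\ge x_1(t_1)e^{-\RF a}\int_0^1\kappa$.

\medskip\noindent\emph{The overshoot.} On $[t_1,t_1+1/a]$ we have $x_1\ge e^{-1}x_1(t_1)$, whatever the control. Therefore
$$y(t_1+s)\ge c\,a^{m-2}e^{-s}\ge c\,a\,e^{-s}\qquad(s\ge2).$$
This is the only place where $m\ge3$ is used. For large $a$ it gives $y(t_1+2)>K$. Let $t_2$ be the first later time with $y=K$. It is finite, since $x_1$ decays exponentially until then, and $t_2-t_1\ge\log a-C$.

\medskip\noindent\emph{The collapse.} For $2\le i\le m$ we have $K=y(t_2)\ge e^{-1}x_i(t_2-1)/(m-i)!$, so $x_i(t_2-1)\le C$. Choose $\ell>0$, independently of $a$, so that the free response of classes $2,\dots,m$ to these values is at most $1/(4K)$ at time $t_2+\ell$. On $[t_2-1,t_2+\ell]$, whatever the control,
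$$\log x_1\le C+(3+\ell)\RF a-\alpha a\,(t_2-t_1-3).$$
The right side tends to $-\infty$ as $a\to\infty$. For large $a$ we thus have $x_1\le1/(4K)$ on this interval, and so $x(t_2+\ell)\in P$.

\medskip
By iteration, every $(K,\eta)$-solution starting in $P$ has $\liminf y\le1/(2K)$ and $\limsup y\ge ca^{m-2}$. This contradicts Lemma \ref{Red}. \hfill$\Box$

\subsection{Proof of Theorem \ref{SEAIR}}

\step{1}{Coordinates}
For SEAIR we have $h_1=0$, and the characteristic polynomial of \eqref{norm} at $r=1$ is
$$s\,[s^2+(a_1+a_2+a_3)s+a_3(a_1+a_2)+a_1a_2h_3].$$
Choose rates with $(a_1+a_2-a_3)^2\ge4a_1a_2h_3$, for example by taking $\delta$ large. The polynomial then equals $s(s+\lambda_1)(s+\lambda_2)$ with $\lambda_1,\lambda_2>0$. In the affine coordinates $\zeta_3=y-1$, $\zeta_2=\zeta_3+\dot\zeta_3/\lambda_2$ and $\zeta_1=\zeta_2+\dot\zeta_2/\lambda_1$, the system reads
$$
\dot\zeta_1=\frac{a_1a_2a_3}{\lambda_1\lambda_2}(r-1)p,\qquad \dot\zeta_2=\lambda_1(\zeta_1-\zeta_2),\qquad\dot\zeta_3=\lambda_2(\zeta_2-\zeta_3).
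$$
Take the initial state $\zeta=(\theta_0,0,0)$, with $\theta_0>0$ so small that $x(0)>0$. By Lemma \ref{Box}, the $(K,\eta)$-solutions from this state stay in one box $B=[c,C]^n$ for all $(K,\eta)$ near $(1,0)$. For $0<\theta\le\theta_0$ put
$$\Gamma=\{\zeta:\ \zeta_1\ge\theta,\ \zeta_2\ge0,\ \zeta_3=0\}.$$

\step{2}{Small swings of the threshold policy grow}
We claim that the following holds for some $\theta$. Every $(1,0)$-solution in $B$ that starts in $\Gamma$ returns to the plane $\zeta_3=0$ with $\zeta_1<-\theta$ and $\zeta_2<0$. The same holds with all signs reversed; that case has the same proof.

Along such a solution, $\zeta_2,\zeta_3>0$ for small $t>0$. Until the first return time $t_3$ we have $r=\RL$. Thus $\dot\zeta_1=-g(t)$, where $g$ is Lipschitz and $c\le g\le C$, uniformly over these solutions. Since $\zeta_1$ is bounded on $B$, the time $t_3$ is uniformly bounded. The variable $\zeta_1$ changes sign once, at a time $t_1$. Then $\zeta_2$ changes sign once, and only afterwards can $\zeta_3$ vanish. Hence $\zeta_1(t_3)<0$ and $\zeta_2(t_3)<0$.

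Let $\chi$ be the impulse response from $\zeta_1$ to $\zeta_3$. It is positive for $t>0$, and $\chi(t)=\lambda_1\lambda_2t+O(t^2)$. Since $\zeta_2(0)\ge0$,
\begin{equation}\label{ret}
0=\zeta_3(t_3)\ge\int_0^{t_3}\chi(t_3-s)\zeta_1(s)\,ds .
\end{equation}

Suppose that the claim fails for arbitrarily small $\theta$. Then there is a sequence of these arcs with $|\zeta_1(t_3)|\le\zeta_1(0)$ and $\zeta_1(t_3)\to0$. Along it $t_3-t_1\to0$. Since $\zeta_1(s)\ge c(t_1-s)$ for $s\le t_1$, inequality \eqref{ret} forces $t_1\to0$, and so $t_3\to0$. On $[0,t_3]$ we have $\zeta_1(s)=g(0)[t_1-s+O(t_3^2)]$. The inequality $|\zeta_1(t_3)|\le\zeta_1(0)$ therefore gives $t_1\ge t_3/2-O(t_3^2)$. The integral in \eqref{ret} equals
$$\tfrac12\,g(0)\lambda_1\lambda_2\,t_3^2\,\big[t_1-t_3/3+O(t_3^2)\big],$$
which is positive for small $t_3$. This contradiction proves the claim.

\step{3}{A thin band does not stop the oscillation}
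For $(K,\eta)$ close enough to $(1,0)$, every $(K,\eta)$-solution in $B$ that starts in $\pm\Gamma$ later reaches $\mp\Gamma$. Otherwise a sequence of exceptions, with $(K,\eta)\to(1,0)$, would have a subsequence converging locally uniformly to a $(1,0)$-solution in $B$. By Step 2, the limit crosses the plane $\zeta_3=0$ transversally, at a point in the relative interior of $\mp\Gamma$. Nearby solutions then meet $\mp\Gamma$ too, a contradiction.

Fix such a pair with $K>1$ and $\eta>0$. Every $(K,\eta)$-solution from the chosen initial state visits $\Gamma$ and $-\Gamma$ alternately. The visiting times tend to infinity because $\zeta_1$ is Lipschitz, so $\zeta_1$ does not tend to zero. If $y$ tended to $1$, two applications of Barbalat's lemma would give $\zeta_2\to0$ and $\zeta_1\to0$. Hence no such solution has $y\to1$. By Lemma \ref{Red} with $K_0=1$, no rule is globally convergent on the SEAIR family. \hfill$\Box$

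\end{document}
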